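# Exact mesh-independent GMRES convergence factors in the energy norm for normal splitting preconditioners of one-dimensional attractive fractional Schrödinger equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearly implicit conservative difference scheme for one-dimensional attractive coupled Schrödinger equations of fractional order $1<\alpha<2$ produces Toeplitz-plus-diagonal systems $(D-T+\imath I)\mathbf u=\mathbf b$. Cheng and Yang preconditioned them by a normal splitting (NASS) and by its circulant version (CNAS), with spectral estimates that degenerate under mesh refinement. Assuming that the starting values have bounded discrete $H^{\alpha/2}$ seminorms, we prove that unrestarted GMRES in the energy norm converges with either preconditioner, uniformly in the mesh size, the bounded time step and the time level. We also determine the worst-case asymptotic convergence factor. For CNAS with parameter $\omega$, under spatial refinement with a fixed time step and $\|D\|_2\to\nu>0$, it equals
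$$\frac{\sqrt{a^2+\sin^2(\pi\alpha/2)}}{\sqrt{1+a^2}+|\cos(\pi\alpha/2)|},\qquad a=\nu/\omega .$$
In this regime, all but boundedly many eigenvalues lie near an explicit segment and circular arc. Exact factors are also obtained for NASS, for a later sine-transform preconditioner, and for time steps $\tau\to0$ with $\tau/h^\alpha\to\infty$. In the Euclidean norm, the upper bounds hold after $O(\log(2+\tau/h^\alpha))$ additional iterations.

**Key words.** circulant preconditioner, convergence factor, fractional Laplacian, GMRES, Hilbert matrix, nonlinear Schrödinger equations

## 1 Introduction

Fractional quantum mechanics [1] replaces the Laplacian in the Schrödinger equation by a nonlocal operator. For two components that attract each other, the one-dimensional model is
$$
\begin{cases}
\imath u_t-\gamma(-\Delta)^{\alpha/2}u+\rho(|u|^2+\beta|v|^2)u=0,\\
\imath v_t-\gamma(-\Delta)^{\alpha/2}v+\rho(|v|^2+\beta|u|^2)v=0,
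\end{cases}\tag{1.1}
$$
with $1<\alpha<2$, $\gamma,\rho>0$ and $\beta\ge0$. We consider it on an interval of length $L$ with zero exterior values. The linearly implicit conservative difference (LICD) scheme [2] preserves a discrete mass and energy. With $M$ interior nodes, each time step requires two systems of the form $(D-T+\imath I)\mathbf u=\mathbf b$, where $D\ge0$ is diagonal and $T$ is a dense positive definite Toeplitz matrix.

Several solvers for these systems descend from the Hermitian and skew-Hermitian splitting [3]. The repulsive case is treated in [4]. For the attractive case, Cheng and Yang [5] introduced the normal and anti-symmetric splitting (NASS) preconditioner $\mathcal F_\omega$ for the real block form $\mathcal R$ of the system, and its circulant version (CNAS) $\widetilde{\mathcal F}_\omega$. Their analysis has two steps.

- The eigenvalues of $\mathcal F_\omega^{-1}\mathcal R$ lie in a disk with center $1$ and radius $\sigma(\omega)<1$ [5, Theorems 3.1 and 4.1].
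- The difference $\widetilde{\mathcal F}_\omega^{-1}\mathcal R-\mathcal F_\omega^{-1}\mathcal R$ is a matrix of norm $O(M^{1/2}\epsilon)$ plus one whose rank is of order $M\epsilon^{-1/\alpha}$ for a fixed time step [5, Theorem 4.4].

Under spatial refinement the radius tends to $1$ and the rank tends to infinity. These theorems therefore give no mesh-independent iteration bound, although mesh independence is observed in the experiments of [5].

Chen, Yang and Zhang [6] later moved the identity to the other part of the splitting, which gives a mesh-independent contraction bound when the Toeplitz subsystems are solved exactly. Their fast version uses the sine transform and is again analysed through a correction whose rank grows with $M$. For positive definite Riesz diffusion matrices, Huang, Lin, Ng and Sun [7] enclosed the sine-transform preconditioned spectrum in $(1/2,3/2)$.

There is also a general theory of Krylov methods under compact perturbations. Nevanlinna [8] showed that, for a fixed operator, such perturbations do not change the optimal asymptotic factor. Quantitative bounds were given by Blechta [9], and mesh-independent bounds for weighted GMRES by Nguyen, Cools and Le [10]. The last two bounds are uniform only when the perturbations are uniformly bounded. The CNAS preconditioned matrices are unbounded (Remark 4.1).

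In this paper we replace the two estimates of [5] by a sharp one, Theorem 4.2. For NASS, CNAS and the one-dimensional preconditioner of [6], it gives:

1. an explicit set near which all but boundedly many eigenvalues lie;
2. a geometric bound on the GMRES residual and error, uniform in the mesh size, the bounded time step and the time level;
3. matching worst-case lower bounds in two refinement regimes, with the factors in closed form.

The preconditioning parameter is any fixed positive number, and the nonlinearity need not be small. We need a discrete $H^{\alpha/2}$ bound on the potential, and we show that the scheme inherits it from its starting values. GMRES is unrestarted, runs in exact arithmetic, and uses the inner product of $I+T$. For Euclidean GMRES we prove upper bounds only, with a logarithmic number of extra steps.

The proof studies the *inverse* of the preconditioned matrix, which is bounded. Up to a uniformly compact term, this inverse is the identity plus three operators that annihilate one another. The operator created by the circulant approximation reduces to a Hilbert matrix, and this produces the constant $\sin(\pi\alpha/2)$.

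Several tools are borrowed. The link between convergence factors and potential theory is classical [8, 11], as is the removal of outliers by polynomial factors in a contour integral [12]. Compact matrix sequences are studied in [13], and our cutoff identity is the IMS localization formula [14]. The Hilbert matrix appeared in circulant preconditioning in the work of Yeung and Chan [15] on symbols with jumps.

Section 2 describes the linear systems and bounds the potential. Section 3 defines the preconditioned iteration and proves a general convergence criterion. Section 4 applies it to the three preconditioners. Section 5 discusses the cost and the Euclidean norm, and Section 6 concludes.

## 2 The discretization and the linear system

Let $M\ge8$ be even, let $h=L/(M+1)$, and let $0<\tau\le\tau_0$ be the time step. Put
$$\mu=\gamma\tau/h^\alpha,\qquad s=\sin(\pi\alpha/2)\in(0,1).$$
The ratio of $\mu M^{-\alpha}$ to $\tau$ lies between two positive constants. Vectors in $\mathbb C^M$ are indexed by $0,\dots,M-1$ and extended by zero to $\mathbb Z$.

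The fractional centered difference [16] has the weights
$$c_k=\frac{(-1)^k\Gamma(\alpha+1)}{\Gamma(\alpha/2-k+1)\Gamma(\alpha/2+k+1)} .$$
They are the Fourier coefficients of $f(\theta)=|2\sin(\theta/2)|^\alpha$, so $c_{-k}=c_k$ and $\sum_k c_k=0$. The reflection formula and the beta integral give
$$c_k=-\frac s\pi\int_0^1t^{k-1-\alpha/2}(1-t)^\alpha\,dt,\qquad k\ge1. \tag{2.1}$$
In particular $c_k<0$ and $c_k=O(k^{-1-\alpha})$ for $k\ge1$.

With $T=\mu[c_{j-k}]_{j,k=0}^{M-1}$, the first equation of the LICD scheme is
$$\imath(u^{n+1}-u^{n-1})+(D-T)(u^{n+1}+u^{n-1})=0,$$
where $D=\tau\operatorname{diag}(g)$ and $g_j=\rho(|u^n_j|^2+\beta|v^n_j|^2)$. The second equation interchanges $u$ and $v$. Each has the form
$$R\mathbf u=-\imath\mathbf b,\qquad R=I+\imath(T-D). \tag{2.2}$$

Writing $\hat x(\theta)=\sum_jx_je^{-\imath j\theta}$, we have
$$\|x\|_T^2:=x^*Tx=\frac{\mu}{2\pi}\int_{-\pi}^{\pi}f|\hat x|^2\,d\theta=\frac\mu2\sum_{j,k\in\mathbb Z}|c_{j-k}|\,|x_j-x_k|^2 . \tag{2.3}$$
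The discrete $H^{\alpha/2}$ seminorm $[x]$ is defined by $[x]^2=h^{1-\alpha}\mu^{-1}\|x\|_T^2$. It does not depend on $\tau$. The *energy norm* is
$$\|x\|_E=(x^*Ex)^{1/2},\qquad E=I+T .$$

Fix $K_0>0$. We call the system (2.2) *admissible* if $D=\tau\operatorname{diag}(g)$ with $g\ge0$ and $[g]\le K_0$. The symbol $\lesssim$ hides a constant that depends only on $\alpha,\gamma,L,\tau_0,K_0$ and the preconditioning parameter $\omega$.

**Lemma 2.1.** *For $x\in\mathbb C^M$ and $j,k\in\mathbb Z$,*
$$|x_j-x_k|^2\lesssim\mu^{-1}|j-k|^{\alpha-1}\|x\|_T^2,\qquad \|x\|_\infty^2\lesssim\mu^{-1}M^{\alpha-1}\|x\|_T^2\lesssim[x]^2. \tag{2.4}$$
*For every real $b>0$ and integer $l\ge1$, there is a subspace of codimension at most $l$ on which*
$$\max_{0\le j<b}|x_j|^2\lesssim\mu^{-1}(b/l)^{\alpha-1}\|x\|_T^2,\qquad \sum_{0\le j<b}|x_j|^2\lesssim\mu^{-1}b^\alpha l^{1-\alpha}\|x\|_T^2. \tag{2.5}$$

*Proof.* The first inequality follows from Fourier inversion, the Cauchy–Schwarz inequality and
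$$\int_{-\pi}^\pi\frac{|1-e^{\imath m\theta}|^2}{f(\theta)}\,d\theta\lesssim\int_0^\infty\min(1,m^2\theta^2)\,\theta^{-\alpha}\,d\theta\lesssim|m|^{\alpha-1}.$$
Taking $k=-1$ gives the bound on $\|x\|_\infty$.

For (2.5), require $x$ to vanish at the nodes $i\lceil b/l\rceil$, $0\le i<l$. Every index $0\le j<b$ is within $b/l$ of such a node. Fewer than $b$ terms of the sum are nonzero, because $x_0=0$. $\square$

In particular, admissible systems satisfy $\|D\|_2\lesssim\tau$. The next lemma is the usual a priori estimate for a conservative scheme.

**Lemma 2.2.** *Suppose that $[u^0],[u^1],[v^0],[v^1]$ are bounded independently of $h$ and $\tau$. Then all systems generated by the LICD scheme are admissible, with $K_0$ independent of $h$, $\tau$ and $n$.*

*Proof.* In this proof $K$ denotes constants independent of $h,\tau,n$ and $\epsilon$. Put
$$e_n=[u^n]^2+[u^{n+1}]^2+[v^n]^2+[v^{n+1}]^2,$$
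$$p_n=h\sum_j\Big((|u_j^n|^2+\beta|v_j^n|^2)|u_j^{n+1}|^2+(|v_j^n|^2+\beta|u_j^n|^2)|v_j^{n+1}|^2\Big).$$
By [2], the scheme conserves $h(\|u^n\|_2^2+\|u^{n+1}\|_2^2)$, the same quantity for $v$, and $\gamma e_n-\rho p_n$. The two masses are bounded, by (2.4) applied to the starting values.

Average the inequality $|x_j|^2\le2|x_k|^2+2|x_j-x_k|^2$ over the $\lceil\epsilon/h\rceil$ consecutive indices $k$ starting at $j$. With (2.4) this gives
$$\|x\|_\infty^2\le2\epsilon^{-1}h\|x\|_2^2+K\epsilon^{\alpha-1}[x]^2 .$$
Hence
$$p_n\le K(\|u^n\|_\infty^2+\|v^n\|_\infty^2)\le K(\epsilon^{-1}+\epsilon^{\alpha-1}e_n).$$
Since $\gamma e_n\le\gamma e_0+\rho p_n$ and $\alpha>1$, a small fixed $\epsilon$ yields $e_n\le K$.

Finally, (2.3) gives $[\,|x|^2\,]\le2\|x\|_\infty[x]$, so $[g]\le K$. $\square$

## 3 The preconditioned GMRES iteration method

The real block matrix of [5] is $\mathcal R=\left[\begin{smallmatrix}I&T-D\\D-T&I\end{smallmatrix}\right]$. The identification $\left[\begin{smallmatrix}z\\y\end{smallmatrix}\right]\mapsto y+\imath z$ turns it into $R$. Up to positive scalar factors, it turns the three preconditioners into
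$$P=(\omega_1I+\imath S)(I-\imath D/\omega_2), \tag{3.1}$$
with the following data, where $\omega>0$ is fixed. The last column is used in Section 4.

| preconditioner | $S$ | $\omega_1$ | $\omega_2$ | $[s_-,s_+]$ |
|---|---|---|---|---|
| NASS [5] | $T$ | $\omega+1$ | $\omega$ | $\{0\}$ |
| CNAS [5] | $C$ | $\omega+1$ | $\omega$ | $[-s,s]$ |
| sine transform [6] | $T_{\sin}$ | $\omega$ | $\omega+1$ | $[0,s]$ |

Here $C$ is Strang's circulant. With $m=|j-k|$, its entry $C_{jk}$ equals $\mu c_m$ for $m<M/2$, zero for $m=M/2$, and $\mu c_{M-m}$ for $m>M/2$. Further, $T_{\sin}=T-\mu(\widetilde H+J\widetilde HJ)$, where $J$ reverses the order of the entries, and $\widetilde H_{jk}$ equals $c_{j+k+2}$ for $j+k+2<M$ and zero otherwise. The matrix $S$ is real symmetric, so $P$ is invertible.

Set
$$B=P^{-1}R,\qquad W=B^{-1}=R^{-1}P .$$
The matrices $\mathcal F_\omega^{-1}\mathcal R$ and $\widetilde{\mathcal F}_\omega^{-1}\mathcal R$ of [5] are the real forms of $2B$. Their eigenvalues are $2/w$ and $2/\bar w$, where $w$ runs over the eigenvalues of $W$. GMRES for the real block system takes the following form.

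**Method 3.1 (GMRES in the energy norm).** Given $x^{(0)}$, write $r^{(k)}=B(\mathbf u-x^{(k)})$ for the preconditioned residual. For $k=1,2,\dots$, choose
$$x^{(k)}\in x^{(0)}+\operatorname{span}_{\mathbb R}\{r^{(0)},Br^{(0)},\dots,B^{k-1}r^{(0)}\}$$
so that $\|r^{(k)}\|_E$ is minimal.

Let $\Pi_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. Using the energy norm and its operator norm, define
$$\psi_k=\max_{r\ne0}\min_{p\in\Pi_k}\frac{\|p(B)r\|}{\|r\|},\qquad \Psi_k=\min_{p\in\Pi_k}\big(\|p(B)\|+\|W\|\,\|Bp(B)\|\big).$$
Thus $\psi_k\le\Psi_k$, and $\psi_k$ is the worst relative residual after $k$ steps. Since $\mathbf u-x^{(k)}=Wr^{(k)}$, the number $\Psi_k$ controls the error as well:
$$\|r^{(k)}\|_E\le\Psi_k\|r^{(0)}\|_E,\qquad\|\mathbf u-x^{(k)}\|_E\le\Psi_k\|\mathbf u-x^{(0)}\|_E. \tag{3.2}$$

We need three notions for a bounded sequence $(A_n)$ of operators on finite-dimensional complex Hilbert spaces.

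- The sequence is *compact* if for every $\epsilon>0$ there is $l$ such that, for every $n$, $\|A_nx\|\le\epsilon\|x\|$ on a subspace of codimension at most $l$. We write $A_n\sim A_n'$ if $(A_n-A_n')$ is compact.
- A point $w$ is *regular* if there are $l$ and $\delta>0$ such that, for all large $n$, $\|(w-A_n)x\|\ge\delta\|x\|$ on a subspace of codimension at most $l$.
- A point $w$ is *singular* if for all $l$ and $\epsilon>0$, and all large $n$, $\|(w-A_n)x\|\le\epsilon\|x\|$ on a subspace of dimension $l$.

Compactness means that the singular values decay uniformly in $n$. Hence compact sequences form a two-sided ideal that is closed under adjoints. The singular points form a closed set. Intersecting subspaces gives two further rules.

- **(R1)** If $A_n\sim A_n'$, the two sequences have the same regular points and the same singular points.
- **(R2)** If $0$ is regular for both $(A_n)$ and $(A_n')$, it is regular for $(A_nA_n')$. If $0$ is singular for $(A_n')$, it is singular for $(A_nA_n')$.

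Now let $\Sigma\subset\mathbb C\setminus\{0\}$ be compact, connected and symmetric about the real axis, with more than one point and with connected complement. Let $\Phi$ map its exterior conformally onto $\{|z|>1\}$, with $\Phi(\infty)=\infty$, and put
$$q(\Sigma)=1/|\Phi(0)|<1 .$$
The Bernstein–Walsh theory (see [8, 11]), applied to the set $1/\Sigma$, shows that
$$\mathcal E_k(\Sigma):=\min_{p\in\Pi_k}\max_{w\in\Sigma}|p(1/w)|\ \ge\ q(\Sigma)^k,\qquad\lim_{k\to\infty}\mathcal E_k(\Sigma)^{1/k}=q(\Sigma). \tag{3.3}$$
Here we use that inversion exchanges $0$ and $\infty$ and that the Green function is symmetric in its two arguments. Real polynomials suffice because $\Sigma$ is symmetric.

**Theorem 3.1.** *Let $(W_n)$ be a bounded sequence of invertible operators, and define $\psi_k$ and $\Psi_k$ with $B_n=W_n^{-1}$. No bound on $B_n$ is assumed.*

*(i) Suppose that every $w\notin\Sigma$ is regular. Then there is a subsequence with the following property. For all $\hat q\in(q(\Sigma),1)$ and $\epsilon>0$ there is $k_0$ such that, for all large $n$ in the subsequence, $\Psi_k\le\hat q^{\,k}$ for all $k\ge k_0$, and at most $k_0$ eigenvalues of $W_n$ have distance at least $\epsilon$ from $\Sigma$.*

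*(ii) Suppose that for every $w\in\partial\Sigma$, either $w$ or $\bar w$ is singular. Then $\liminf_n\psi_k\ge q(\Sigma)^k$ for every $k$.*

Eigenvalues are always counted with algebraic multiplicity.

*Proof.* (i) Firstly, we bound the resolvents. Let $w_0\notin\Sigma$, and take $l$ and $\delta<\operatorname{dist}(w_0,\Sigma)$ as in the definition of regularity. For large $n$, at most $l$ singular values of $w_0-W_n$ are below $\delta$. Raising them to $\delta$ gives $K_n$ with $\operatorname{rank}K_n\le l$ and $\|K_n\|\le\delta$ such that
$$N_n(w)=w-W_n+K_n\quad\text{satisfies}\quad\|N_n(w)^{-1}\|\le2/\delta\quad\text{on the disk }|w-w_0|<\delta/2 .$$

On this disk consider
$$F_n(w)=N_n(w)^{-1}(w-W_n)=I-N_n(w)^{-1}K_n,\qquad\Delta_n(w)=\det F_n(w).$$
At most $2l$ singular values of $F_n(w)$ differ from $1$, and all are at most $3$. Hence the analytic functions $\Delta_n$ are uniformly bounded. For the same reason, $\|(w-W_n)^{-1}\|$ stays bounded if and only if $|\Delta_n(w)|$ stays away from zero. The zeros of $\Delta_n$ are the eigenvalues of $W_n$ in the disk, with their multiplicities.

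Cover $\mathbb C\setminus\Sigma$ by countably many such disks. By Montel's theorem and a diagonal argument, pass to a subsequence along which $\Delta_n$ converges locally uniformly on each disk. On any disk, the limit vanishes exactly at those $w$ for which $\limsup_n\|(w-W_n)^{-1}\|=\infty$.

Consequently a disk on which the limit is identically zero cannot meet a disk on which it is not. The resolvents are bounded for large $|w|$, and $\mathbb C\setminus\Sigma$ is connected. So no limit is identically zero, and the zeros of the limits form a countable set $\Lambda$.

For large $n$, the resolvents are therefore uniformly bounded on any given compact set that avoids $\Sigma\cup\Lambda$. By Hurwitz's theorem, the number of eigenvalues in any compact set that avoids $\Sigma$ is bounded. As $(W_n)$ is bounded, this proves the assertion on the eigenvalues.

Secondly, we construct the polynomial. Choose $t>1$ such that $tq(\Sigma)<\hat q$ and the curve $\Gamma=\{|\Phi|=t\}$ avoids $\Lambda$. Let $\Sigma_t$ be the closed region bounded by $\Gamma$. Then $0\notin\Sigma_t$ and $q(\Sigma_t)=tq(\Sigma)$.

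The operator $W_n$ has at most $m$ eigenvalues $w_j$ outside $\Gamma$, with $m$ independent of $n$. For $k\ge2m$, let $\tilde p$ attain $\mathcal E_{k-2m}(\Sigma_t)$ and put
$$p(z)=\tilde p(z)\prod_j(1-w_jz)(1-\bar w_jz)\in\Pi_k .$$
Then $p(B_n)$ vanishes on the generalized eigenspaces of the $w_j$, so
$$B_n^{\,i}\,p(B_n)=\frac1{2\pi\imath}\oint_\Gamma w^{-i}p(1/w)(w-W_n)^{-1}\,dw,\qquad i=0,1 .$$
The $w_j$ are bounded and $\Gamma$ avoids $0$. Hence $\Psi_k\le K\,\mathcal E_{k-2m}(\Sigma_t)$, with $K$ independent of $k$ and of large $n$. By (3.3), this is at most $\hat q^{\,k}$ for large $k$.

(ii) Let $p_*$ attain $\mathcal E_k(\Sigma)$. By the maximum principle, it minimizes the maximum over $w\in\partial\Sigma$ of the convex functions $p\mapsto|p(1/w)|^2$ on $\Pi_k$. So some finite convex combination of the functions that are active at $p_*$ has zero gradient there, and is therefore minimized by $p_*$. This gives points $w_j\in\partial\Sigma$ and weights $m_j>0$ with sum $1$ such that
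$$|p|_*^2:=\sum_jm_j|p(1/w_j)|^2\ge q(\Sigma)^{2k}\qquad\text{for all }p\in\Pi_k. \tag{3.4}$$

Since $p$ is real, we may conjugate some of the $w_j$ and assume that all are singular. Moreover, $|\cdot|_*$ is a norm on the real polynomials of degree at most $k$. Indeed, a nonzero polynomial with $|p|_*=0$, divided by its lowest-order term, would contradict (3.4).

Singularity provides approximate eigenspaces of any dimension. We can thus choose, one after another, orthonormal vectors $x_j=x_j(n)$ with $\|(W_n-w_j)x_j\|\to0$. Put
$$r=W_n^k\sum_j\sqrt{m_j}\,w_j^{-k}x_j .$$
For $0\le i\le k$, the vector $B_n^{\,i}r$ involves only nonnegative powers of the bounded operators $W_n$. Therefore
$$B_n^{\,i}r=\sum_j\sqrt{m_j}\,w_j^{-i}x_j+o(1).$$
It follows that $\|r\|\to1$ and that $\|p(B_n)r\|=(1+o(1))|p|_*$ uniformly in $p\in\Pi_k$. Now (3.4) proves the claim. $\square$

## 4 Preconditioning

In the lemmas of this section and in Theorem 4.1 we consider an arbitrary sequence of admissible systems and omit the sequence index. Boundedness, compactness, adjoints of operators, and regular and singular points all refer to the energy inner product. The matrix $J$ commutes with $T$ and is unitary for this inner product.

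We shall express $W$ through $D$ and the two operators
$$X=E^{-1}(S-T),\qquad G=(I+\imath T)^{-1}.$$
Here $X$ is self-adjoint and $G$ is normal, with $\|G\|_E\le1$ and $\|GE\|_E\le\sqrt2$.

By (2.5) with $b=M$, there is a subspace of codimension at most $l$ on which
$$\tau\|x\|_2^2\lesssim l^{1-\alpha}\|x\|_E^2. \tag{4.1}$$
Since $\|E^{-1}y\|_E\le\|y\|_2$, we obtain
$$E^{-1}\Theta\sim0\quad\text{whenever }\|\Theta\|_2\lesssim\tau;\qquad\text{in particular }\ \tau E^{-1}\sim0,\quad\tau G\sim0. \tag{4.2}$$

Firstly, we study $X$. For $m=1,2$ let $H_m=[c_{j+k+m}]_{j,k=0}^{M-1}$. Put
$$N(x)^2=\mu\sum_{j\ge0}\kappa_j|x_j|^2,\qquad\kappa_j=\sum_{i>j}|c_i| .$$
For $b>0$ define the cutoff $\chi_b=\operatorname{diag}\big(\cos(\tfrac\pi2\min(1,j/b))\big)$.

**Lemma 4.1.** *(i) We have $S-T=\mu\mathcal H+\Theta$ with $\|\Theta\|_2\lesssim\tau$, where*
$$\mathcal H=0\ \ (S=T),\qquad\mathcal H=H_1J+JH_1\ \ (S=C),\qquad\mathcal H=-H_2-JH_2J\ \ (S=T_{\sin}).$$

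*(ii) We have $\mu|y^*H_mx|\le N(y)N(x)$ and $N(x)\le\|x\|_T$. Consequently $X$ is bounded and $X\sim\mu E^{-1}\mathcal H$.*

*(iii) For every $b>0$, the cutoff $\chi=\chi_b$ satisfies*
$$\|H_m-\chi H_m\chi\|_2\lesssim b^{-\alpha},\qquad\big|\,\|\chi x\|_T^2-\operatorname{Re}x^*\chi^2Tx\,\big|\lesssim\mu b^{-\alpha}\|x\|_2^2 .$$

*Proof.* (i) The $(j,k)$ entry of $H_1J+JH_1$ is $c_{M-|j-k|}+c_{M+|j-k|}$. Comparing with the definitions of $C$ and $T_{\sin}$, we see that every entry of $\Theta/\mu$ is a sum of at most three terms $\pm c_i$ with $i\ge M/2$. Hence $\|\Theta\|_2\lesssim\mu M^{-\alpha}\lesssim\tau$.

(ii) The absolute sums of row $j$ and of column $j$ of $H_m$ are at most $\kappa_j$. The Cauchy–Schwarz inequality gives the first bound. Keeping in (2.3) only the pairs with exactly one negative index gives the second. The assertions on $X$ follow from (i) and (4.2).

(iii) Write $\chi_j$ for the diagonal entries of $\chi$. The symmetric matrices $H_m-\chi H_m\chi$ and $\mu^{-1}\big(\chi T\chi-\tfrac12(\chi^2T+T\chi^2)\big)$ have the entries
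$$c_{j+k+m}(1-\chi_j\chi_k)\qquad\text{and}\qquad-\tfrac12c_{j-k}(\chi_j-\chi_k)^2 .$$
Now $1-\chi_j\chi_k\lesssim\min(1,(j+k)^2/b^2)$ and $(\chi_j-\chi_k)^2\lesssim\min(1,(j-k)^2/b^2)$. So the absolute row sums of both matrices are
$$\lesssim\sum_{i\ge1}i^{-1-\alpha}\min(1,i^2/b^2)\lesssim b^{-\alpha},$$
where we used $\alpha<2$. $\square$

We use two classical facts about the matrices $[(j+k+\lambda)^{-1}]_{j,k\ge0}$ on $\ell^2$. For $\lambda\ge1$ they lie between $0$ and $\pi I$, by Hilbert's inequality. For $\lambda=1$ the spectrum is $[0,\pi]$ (Magnus [17]). Changing $\lambda>0$ is a Hilbert–Schmidt perturbation. Hence
$$\mathcal A_m=\frac s\pi\Big[\frac1{j+k+m-\alpha/2}\Big]_{j,k\ge0},\qquad m=1,2,$$
is bounded and self-adjoint, with essential spectrum $[0,s]$. Its compression to the sequences whose entry of index $0$ vanishes lies between $0$ and $sI$.

**Lemma 4.2.** *Every $\zeta\notin[s_-,s_+]$ is regular for $X$. If $\mu\to\infty$, every $\zeta\in[s_-,s_+]$ is singular for $X$.*

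*Proof.* Since $\mu\lesssim M^\alpha$, the condition $\mu\to\infty$ forces $M\to\infty$. The case $S=T$ is then trivial, so let $S=C$ and $m=1$, or $S=T_{\sin}$ and $m=2$.

For $x,y\in\mathbb C^M$, let $\xi$ and $\eta$ be the sequences of Taylor coefficients of $(1-z)^{\alpha/2}\sum_jx_jz^j$ and $(1-z)^{\alpha/2}\sum_jy_jz^j$. They are absolutely summable. Parseval's identity and termwise integration in (2.1) give
$$y^*Tx=\mu\,\eta^*\xi,\qquad y^*H_mx=-\eta^*\mathcal A_m\xi. \tag{4.3}$$
As $\xi_0=x_0$ and $\eta_0=y_0$, it follows that
$$0\le-\mu\,x^*H_mx\le s\|x\|_T^2,\qquad\mu|y^*H_mx|\le s\|y\|_T\|x\|_T\qquad\text{if }x_0=y_0=0. \tag{4.4}$$

*Regular points.* Let $x_0=x_{M-1}=0$. Take $\chi=\chi_b$ with $b=M-1$, so that $\chi^2+J\chi^2J=I$, and put $u=\chi x$ and $v=\chi Jx$. Lemma 4.1(iii) gives
$$\|u\|_T^2+\|v\|_T^2=\|x\|_T^2+O(\tau\|x\|_2^2).$$
By Lemma 4.1(i) and (iii), up to an error $O(\tau\|x\|_2^2)$, the number $x^*(S-T)x$ equals
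$$2\mu\operatorname{Re}u^*H_1v\quad(S=C),\qquad-\mu\,u^*H_2u-\mu\,v^*H_2v\quad(S=T_{\sin}).$$
Since $u_0=v_0=0$, (4.4) yields
$$s_-\|x\|_E^2-O(\tau\|x\|_2^2)\le\langle Xx,x\rangle_E\le s_+\|x\|_E^2+O(\tau\|x\|_2^2).$$

Let $\delta=\frac12\operatorname{dist}(\zeta,[s_-,s_+])$. By (4.1), the error terms are at most $\delta\|x\|_E^2$ on a subspace of bounded codimension. On that subspace $|\langle(\zeta-X)x,x\rangle_E|\ge\delta\|x\|_E^2$, so $\zeta$ is regular.

*Singular points.* Fix $t\in[0,s]$, $l$ and $\epsilon>0$. The function $(1-z)^{\alpha/2}$ is outer. By Beurling's theorem, the sequences $\xi$ that arise from finitely supported vectors are dense in $\ell^2$. Since $t$ is in the essential spectrum of $\mathcal A_m$, there is an $l$-dimensional space $V$ of finitely supported vectors whose sequences satisfy $\|(\mathcal A_m-t)\xi\|_2\le\epsilon\|\xi\|_2$.

The space $V$ is fixed, and it lies in $\mathbb C^M$ for large $M$. By (4.3),
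$$\|E^{-1}(\mu H_m+tT)u\|_E\le\epsilon\|u\|_T,\qquad u\in V. \tag{4.5}$$
Uniformly for $u\in V$, we have $\|u\|_2=O(\mu^{-1/2})\|u\|_T$. The decay of the $c_k$ also gives
$$\mu\|H_mJu\|_2=O(\mu M^{-1/2-\alpha})\|u\|_2=o(\|u\|_T),\qquad u^*TJu=o(\|u\|_T^2).$$

For $S=T_{\sin}$ we write
$$E(X-t)u=-(\mu H_2+tT)u+\big(-\mu JH_2Ju+\Theta u-tu\big).$$
For $S=C$ and $x=(I\pm J)u$ we write
$$E(X\pm t)x=\pm(I\pm J)(\mu H_1+tT)u+\big(\mu(I\pm J)H_1Ju+\Theta x\pm tx\big).$$
In both formulas the last bracket has Euclidean norm $o(\|u\|_T)$. Moreover $\|x\|_E^2=(2+o(1))\|u\|_T^2$. By (4.5), $t$ is singular in the first case, and both $t$ and $-t$ are singular in the second. $\square$

Secondly, we study $D$ and $G$.

**Lemma 4.3.** *(i) The sequence $D/\tau$ is bounded, and $D\sim Y$ for self-adjoint operators $Y$ with $0\le Y\le\|D\|_2I$.*

*(ii) If $M\to\infty$ and $\|D\|_2\to\nu$, every $t\in[0,\nu]$ is singular for $D$.*

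*(iii) If $\tau\to0$ and $\mu\to\infty$, every point $1/(1+\imath\lambda)$ with $\lambda\ge0$ is singular for $G$.*

*Proof.* (i) Define $\nabla x\in\ell^2(\mathbb Z^2)$ by $(\nabla x)_{jk}=(\mu|c_{j-k}|/2)^{1/2}(x_j-x_k)$. Then $\|\nabla x\|_2=\|x\|_T$ by (2.3). The entrywise product $gx$ satisfies
$$(\nabla(gx))_{jk}=g_j(\nabla x)_{jk}+(\nabla g)_{jk}\,x_k .$$
Define $Y_0$ by
$$\langle Y_0x,y\rangle_E=\sum_jg_jx_j\bar y_j+\sum_{j,k}g_j(\nabla x)_{jk}\overline{(\nabla y)_{jk}} .$$
This operator is self-adjoint with $0\le Y_0\le\|g\|_\infty I$, and
$$\|(D/\tau-Y_0)x\|_E\le\|g\|_T\|x\|_\infty .$$

Admissibility gives $\|g\|_T^2\lesssim\mu M^{1-\alpha}$. By Lemma 2.1,
$$\|g\|_T\|x\|_\infty\lesssim\begin{cases}\|x\|_E&\text{for all }x,\\ l^{(1-\alpha)/2}\|x\|_E&\text{on a subspace of codimension at most }l.\end{cases} \tag{4.6}$$
So (i) holds with $Y=\tau Y_0$.

(ii) Let $d=\tau g$. By (2.4), consecutive entries of $d$ differ by $O(M^{(1-\alpha)/2})$. Also $d_{-1}=0$ and $\max_jd_j\to\nu$. Hence for fixed $l$ there is a block of $l$ consecutive indices in $\{0,\dots,M-1\}$ on which $d_j=t+o(1)$.

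For $x$ supported on that block, $\|x\|_E^2$ is comparable to $(1+\mu)\|x\|_2^2$, with constants that depend only on $l$ and $\alpha$. Thus $\|(D-t)x\|_E=o(1)\|x\|_E$.

(iii) Fix $l$ and $\epsilon>0$. Consider the functions $\phi(t)=e^{\imath\lambda^{1/\alpha}t}\phi_0(t/\vartheta)$, with $\phi_0$ in a fixed $l$-dimensional subspace of $C_c^\infty(0,1)$. For a sufficiently large fixed $\vartheta$, their Fourier transforms satisfy
$$\|(|\xi|^\alpha-\lambda)\hat\phi\|_{L^2}\le\epsilon\|\hat\phi\|_{L^2}.$$

Put $b=\mu^{1/\alpha}$ and $x_j=\phi(j/b)$. We have $b\to\infty$ and $M/b\to\infty$, so eventually $x\in\mathbb C^M$. By Poisson summation, $b^{-1}\hat x(\xi/b)\to\hat\phi(\xi)$, with a uniform bound $O((1+|\xi|)^{-4})$ on $|\xi|\le\pi b$. Furthermore $\mu f(\xi/b)\le|\xi|^\alpha$ and $\mu f(\xi/b)\to|\xi|^\alpha$. Dominated convergence now shows that eventually
$$\|(T-\lambda)x\|_2^2\le\frac1{2\pi}\int_{-\pi}^\pi|\mu f-\lambda|^2|\hat x|^2\,d\theta\le4\epsilon^2\|x\|_2^2$$
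on an $l$-dimensional space.

So $T$ has at least $l$ eigenvalues within $2\epsilon$ of $\lambda$. The corresponding eigenvectors span the required subspace for $G$. $\square$

Thirdly, we show that the three operators do not interact.

**Lemma 4.4.** *The product of any two different operators among $X$, $G$ and $D$, in either order, is compact.*

*Proof.* We have $GD=(\tau G)(D/\tau)\sim0$ by (4.2) and Lemma 4.3(i). In the same way $DG\sim0$.

Next, $N(Dx)$ and $N(JDx)$ are both at most $\tau\|g\|_T\|x\|_\infty$. By Lemma 4.1(ii),
$$\|\mu E^{-1}\mathcal HDx\|_E\le2\tau\|g\|_T\|x\|_\infty .$$
So $XD\sim0$ by (4.6). Moreover $DX\sim YX$, and $YX$ is the adjoint of $XY\sim0$.

It remains to treat $X$ and $G$. Since $J$ commutes with $E$ and $G$, the relation $XG\sim0$ will follow from $\mu E^{-1}H_mG\sim0$. Let $y=Gx$. Then $\|y\|_2$, $\|y\|_T$ and $\|Ty\|_2$ are all at most $\|x\|_E$.

Take $\vartheta\ge1$ and $\chi=\chi_b$ with $b=\vartheta\mu^{1/\alpha}$. Since $N(\chi z)\le N(z)$ for all $z$, Lemma 4.1 gives
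$$\|\mu E^{-1}H_my\|_E\lesssim\|\chi y\|_T+\vartheta^{-\alpha}\|x\|_E,\qquad\|\chi y\|_T^2\lesssim\|\chi^2y\|_2\|x\|_E+\vartheta^{-\alpha}\|x\|_E^2 .$$
By (2.5), after imposing at most $l$ linear conditions on $x$,
$$\|\chi^2y\|_2^2\lesssim\vartheta^\alpha l^{1-\alpha}\|x\|_E^2 .$$
Choosing first $\vartheta$ and then $l$ large proves $XG\sim0$.

Finally, $GX$ is the adjoint of $XGU$, where $U=(I+\imath T)(I-\imath T)^{-1}$ is unitary. Hence $GX\sim0$. $\square$

These lemmas determine the structure of $W$.

**Theorem 4.1.** *For every sequence of admissible systems, $W$ is bounded and*
$$W\sim I+Z_1+Z_2+Z_3,\qquad Z_1=X,\quad Z_2=(\omega_1-1)G,\quad Z_3=-\imath D/\omega_2. \tag{4.7}$$
*Let $\zeta\ne0$. If $\zeta$ is regular for all three $Z_i$, then $1+\zeta$ is regular for $W$. If $\zeta$ is singular for one of them, then $1+\zeta$ is singular for $W$.*

*Proof.* The real and imaginary parts of $x^*Rx$ are $\|x\|_2^2$ and $x^*(T-D)x$. Therefore
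$$\|x\|_E^2\le(2+\|D\|_2)\,|x^*Rx|, \tag{4.8}$$
and so $\|R^{-1}E\|_E\le2+\|D\|_2$. It follows that
$$R^{-1}D=(R^{-1}E)(\tau E^{-1})(D/\tau)\sim0 .$$

The identities $R^{-1}=(I+\imath R^{-1}D)G$ and $\imath GE=I+(\imath-1)G$ give
$$W=(I+\imath R^{-1}D)\big(I+Z_2+X+(\imath-1)GX\big)(I+Z_3).$$
All three factors are bounded, and Lemma 4.4 yields (4.7).

By the same lemma,
$$(\zeta-Z_1)(\zeta-Z_2)(\zeta-Z_3)\sim\zeta^2(1+\zeta-W),$$
and this holds for every order of the factors. The last two assertions now follow from (R1) and (R2), with the singular factor placed on the right. $\square$

Finally, we determine the convergence factors. Fix $\nu>0$ and put $a=\nu/\omega_2$. Let $\mathbb D$ be the closed disk whose diameter is the segment from $1$ to $\omega_1$. Define
$$\Sigma_1=[1+s_-,1+s_+]\cup\{1+\imath t:|t|\le a\},\qquad\Sigma_2=[1+s_-,1+s_+]\cup\mathbb D .$$
For each of the three preconditioners, both sets have the properties required in Section 3. With $Q(x,y)=(\sqrt y-\sqrt x)/(\sqrt y+\sqrt x)$, set
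$$q_1=Q\Big(\sqrt{1+a^2}-\sqrt{s_-^2+a^2},\ \sqrt{1+a^2}+\sqrt{s_+^2+a^2}\Big), \tag{4.9}$$
$$q_2=Q\big(\varphi(w_-),\varphi(w_+)\big),\qquad\varphi(w)=w\,\frac{(1+\omega_1)w-2\omega_1}{2w-1-\omega_1}. \tag{4.10}$$
Here $w_-=\min(1+s_-,\omega_1)$ and $w_+=\max(1+s_+,\omega_1)$, and $\varphi(w)=w$ if $\omega_1=1$.

**Theorem 4.2.** *Fix $1<\alpha<2$, positive numbers $\gamma,L,\tau_0,K_0,\omega,\nu$, and one of the preconditioners (3.1). Then $0<q_1,q_2<1$. For $j=1,2$, $\hat q\in(q_j,1)$ and $\epsilon>0$, consider the property*

> $(\mathrm P_j)$ *$\Psi_k\le\hat q^{\,k}$ for all $k\ge k_0$, and at most $k_0$ eigenvalues of $W$ have distance at least $\epsilon$ from $\Sigma_j$.*

*(i) For all $\hat q\in(q_1,1)$, $\epsilon>0$ and $\tau_1>0$, there is $k_0$ such that $(\mathrm P_1)$ holds for every admissible system with $\tau\ge\tau_1$ and $\|D\|_2\le\nu$.*

*(ii) For all $\hat q\in(q_2,1)$ and $\epsilon>0$, there are $\tau_1>0$ and $k_0$ such that $(\mathrm P_2)$ holds for every admissible system with $\tau\le\tau_1$.*

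*(iii) For every $\hat q\in(\max(q_1,q_2),1)$ there is $k_0$ such that Method 3.1 satisfies*
$$\|r^{(k)}\|_E\le\hat q^{\,k}\|r^{(0)}\|_E,\qquad\|\mathbf u-x^{(k)}\|_E\le\hat q^{\,k}\|\mathbf u-x^{(0)}\|_E,\qquad k\ge k_0,$$
*for every admissible system with $\|D\|_2\le\nu$, every right-hand side and every initial guess.*

*(iv) The factors are sharp. Along any sequence of admissible systems, and for every $k$,*
$$\liminf\psi_k\ge q_1^k\quad\text{if }M\to\infty,\ \inf\tau>0\text{ and }\|D\|_2\to\nu,$$
$$\liminf\psi_k\ge q_2^k\quad\text{if }\tau\to0\text{ and }\tau/h^\alpha\to\infty .$$

*Proof.* We first show that $q(\Sigma_j)=q_j$. Suppose that a conformal map fixing $\infty$ takes the exterior of $\Sigma$ to the exterior of a real interval. If it takes $0$ to a real point at distances $x<y$ from the endpoints, then the inverse Joukowski map gives $q(\Sigma)=Q(x,y)$.

For $\Sigma_1$ we use $w\mapsto\sqrt{(w-1)^2+a^2}$, with the branch that is asymptotic to $w$ at infinity. The interval is $\big[-\sqrt{s_-^2+a^2},\sqrt{s_+^2+a^2}\,\big]$, and $0$ goes to $-\sqrt{1+a^2}$. This gives (4.9).

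For $\Sigma_2$ we use $\varphi$. With $w_c=(1+\omega_1)/2$, it is an increasing affine function of the Joukowski map $w+(w_c-1)^2/(w-w_c)$ of $\mathbb D$. The interval is $[\varphi(w_-),\varphi(w_+)]$, and $\varphi(0)=0$. This gives (4.10).

(i) Suppose that the claim fails. Then for each $n$ there is an admissible system with $\tau\ge\tau_1$ and $\|D\|_2\le\nu$ that violates $(\mathrm P_1)$ with $k_0=n$. Along this sequence $Z_2\sim0$, by (4.2).

Let $1+\zeta\notin\Sigma_1$. Then $\zeta$ is regular for $Z_1$ by Lemma 4.2, for $Z_2$ because $\zeta\ne0$, and for $Z_3$ by Lemma 4.3(i) and (R1). By Theorem 4.1, every point outside $\Sigma_1$ is regular for $W$. Theorem 3.1(i) now gives $(\mathrm P_1)$ with one fixed $k_0$ for infinitely many $n$, a contradiction.

(ii) If the claim fails, choose for each $n$ an admissible system with $\tau\le1/n$ that violates $(\mathrm P_2)$ with $k_0=n$. Then $\|Z_3\|_E\to0$ by Lemma 4.3(i). The operator $I+Z_2$ is normal, and its eigenvalues $(\omega_1+\imath\lambda)/(1+\imath\lambda)$, with $\lambda$ an eigenvalue of $T$, lie on $\partial\mathbb D$. By Lemma 4.2 and Theorem 4.1, every point outside $\Sigma_2$ is regular for $W$. We reach the same contradiction.

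(iii) Take $\tau_1$ from (ii), apply (i) with this $\tau_1$, and use (3.2).

(iv) In both regimes $\mu\to\infty$, so all points of $[s_-,s_+]$ are singular for $Z_1$. In the first regime, Lemma 4.3(ii) shows that the points $-\imath t$, $0\le t\le a$, are singular for $Z_3$. In the second, Lemma 4.3(iii) shows that the points $(\omega_1-1)/(1+\imath\lambda)$, $\lambda\ge0$, are singular for $Z_2$.

By Theorem 4.1, $w$ or $\bar w$ is singular for $W$ whenever $w\in\partial\Sigma_j\setminus\{1\}$, where $j$ is the number of the regime. The point $1$ is singular as a limit of singular points. Theorem 3.1(ii) completes the proof. $\square$

Since $q_1$ is continuous in $\nu$, parts (i), (ii) and (iv) show that in the $j$-th regime of (iv)
$$\lim_{k\to\infty}(\liminf\psi_k)^{1/k}=\lim_{k\to\infty}(\limsup\psi_k)^{1/k}=q_j .$$
Under the hypothesis of Lemma 2.2, one value of $\nu$ bounds $\|D\|_2$ for all LICD systems. Part (iii) then holds with the same $k_0$ for all $h$, all $\tau\le\tau_0$ and all time levels.

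**Remark 4.1.** We record some consequences.

1. For CNAS, (4.9) simplifies to
$$q_1=\frac{\sqrt{a^2+\sin^2(\pi\alpha/2)}}{\sqrt{1+a^2}+|\cos(\pi\alpha/2)|},\qquad a=\frac\nu\omega .$$
For $a=0.1$ and $\alpha=1.1,\ 1.5,\ 1.9$, this is about $0.85,\ 0.42,\ 0.09$. For NASS, $q_1=a/(1+\sqrt{1+a^2})$ and $q_2=\omega/(\omega+2)$. For the sine-transform preconditioner with $\omega=1$, $q_2=(\sqrt{1+s}-1)/(\sqrt{1+s}+1)$.

2. For fixed $\tau$, all but boundedly many eigenvalues of $\widetilde{\mathcal F}_\omega^{-1}\mathcal R$ lie in any given neighborhood of
$$\Big[\frac2{1+s},\frac2{1-s}\Big]\cup\Big\{\frac2{1+\imath t}:|t|\le a\Big\}.$$
No eigenvalue approaches $0$, because $W$ is bounded. For $\mathcal F_\omega^{-1}\mathcal R$ the arc alone suffices. This arc lies on the circle $|z-1|=1$, so for fixed $\tau$ and $\omega$ the spectral radius of the stationary NASS iteration tends to $1$. The radius in [5, Theorem 4.1] thus cannot be replaced by a mesh-independent number below $1$.

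3. In the energy norm, the rank in [5, Theorem 4.4] cannot be made independent of the mesh either. Suppose that the NASS and CNAS matrices $B$ differed by a compact sequence. Then their bounded inverses would too, and (4.7) would give $X\sim0$ for $S=C$. This contradicts Lemma 4.2 when $\mu\to\infty$.

4. For CNAS, both $\Sigma_1$ and $\Sigma_2$ contain $[1-s,1+s]$. Hence, for every $\omega$,
$$q_1,q_2\ge Q(1-s,1+s)=\cot(\pi\alpha/4),$$
which tends to $1$ as $\alpha\downarrow1$. The insensitivity to $\alpha$ seen in the examples of [5] is therefore not a worst-case property of Method 3.1.

5. For CNAS and fixed $\tau$, the matrices $B$ are unbounded. Let $\mathbf 1$ be the vector of ones and $x=(I-\imath D/\omega)^{-1}\mathbf 1$. The row sums of $C$ are $O(\tau)$, so (4.8) gives $\|Wx\|_E\lesssim\|Px\|_2\lesssim M^{1/2}$. On the other hand, $\|x\|_E^2\ge\mu\kappa_0|x_0|^2\gtrsim\mu$. Thus $\|B\|_E\gtrsim\tau^{1/2}M^{(\alpha-1)/2}$.

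## 5 Implementation and complexity

Method 3.1 uses the preconditioners of [5, 6] without change. It differs from ordinary GMRES only in that the Arnoldi process uses the inner product $\operatorname{Re}y^*Ex$. If $Ev$ is stored with each basis vector $v$, this costs one additional Toeplitz product per step.

With CNAS or the sine-transform preconditioner, $k$ steps therefore take $O(kM\log M+k^2M)$ operations. By Theorem 4.2(iii), the relative residual and the relative error in the energy norm are at most $\delta$ after
$$k=\max\Big(k_0,\Big\lceil\frac{\log(1/\delta)}{\log(1/\hat q)}\Big\rceil\Big)$$
steps. For the usual inner product we have the following bound.

**Theorem 5.1.** *Under the assumptions of Theorem 4.2(iii), unrestarted Euclidean GMRES for the real block system satisfies*
$$\|r^{(k)}\|_2\lesssim(1+\mu)^{1/2}\,\hat q^{\,k}\,\|r^{(0)}\|_2,\qquad k\ge k_0 .$$
*Here $r^{(k)}$ is the preconditioned residual under left preconditioning, and the true residual under right preconditioning.*

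*Proof.* The proof of Theorem 4.2(iii) provides $p\in\Pi_k$ with $\|p(B)\|_E\le\hat q^{\,k}$. For left preconditioning, use
$$\|x\|_2\le\|x\|_E\le(1+2^\alpha\mu)^{1/2}\|x\|_2 .$$
For right preconditioning, write $p(RP^{-1})=R\,p(B)R^{-1}$. Then use $\|Rx\|_2\lesssim(1+\mu)^{1/2}\|x\|_E$ and $\|R^{-1}r\|_E\lesssim\|r\|_2$, the latter being a consequence of (4.8). $\square$

The Euclidean iteration bound thus exceeds the one above by $O(\log(2+\tau/h^\alpha))$ steps.

## 6 The concluding remarks

For the one-dimensional LICD systems with $1<\alpha<2$ and starting values of bounded discrete $H^{\alpha/2}$ seminorm, the NASS, CNAS and sine-transform preconditioners give GMRES convergence in the energy norm that is uniform in the mesh size, the bounded time step and the time level. In the two refinement regimes of Theorem 4.2(iv), the worst-case asymptotic factors are exactly (4.9) and (4.10).

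The threshold $k_0$ comes from a compactness argument and is not explicit, so the theorem does not predict the iteration count for a particular problem. We have not decided whether the logarithmic term for Euclidean GMRES is necessary. The proof also relies on the embedding (2.4), which fails in two and three dimensions, so those cases need a different argument.

## References

[1] N. Laskin, Fractional Schrödinger equation, *Phys. Rev. E* 66 (2002).

[2] D. Wang, A. Xiao and W. Yang, A linearly implicit conservative difference scheme for the space fractional coupled nonlinear Schrödinger equations, *J. Comput. Phys.* 272 (2014).

[3] Z.-Z. Bai, G. H. Golub and M. K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *SIAM J. Matrix Anal. Appl.* 24 (2003).

[4] F.-Y. Zhang, X. Yang and C. Chen, Diagonal and normal with Toeplitz-block splitting iteration method for space fractional coupled nonlinear Schrödinger equations with repulsive nonlinearities, arXiv:2309.11106.

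[5] Y. Cheng and X. Yang, A fast normal splitting preconditioner for attractive coupled nonlinear Schrödinger equations with fractional Laplacian, arXiv:2310.11740.

[6] C. Chen, X. Yang and F.-Y. Zhang, Sine-transform-based fast solvers for Riesz fractional nonlinear Schrödinger equations with attractive nonlinearities, arXiv:2410.03643.

[7] X. Huang, X.-L. Lin, M. K. Ng and H.-W. Sun, Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations, *Numer. Math. Theor. Meth. Appl.* 15 (2022), 565–591.

[8] O. Nevanlinna, *Convergence of Iterations for Linear Equations*, Birkhäuser, 1993.

[9] J. Blechta, Stability of linear GMRES convergence with respect to compact perturbations, arXiv:2005.12960.

[10] H. Q. Nguyen, K. Cools and C. V. Le, Convergence of GMRES for preconditioned weakly T-coercive operator equations with an application to operator preconditioning, arXiv:2612.08715.

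[11] T. A. Driscoll, K.-C. Toh and L. N. Trefethen, From potential theory to matrix iterations in six steps, *SIAM Rev.* 40 (1998).

[12] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley and C. D. Meyer, GMRES and the minimal polynomial, *BIT* 36 (1996).

[13] R. Hagen, S. Roch and B. Silbermann, *$C^*$-Algebras and Numerical Analysis*, Marcel Dekker, 2001.

[14] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators*, Springer, 1987.

[15] M.-C. Yeung and R. H. Chan, Circulant preconditioners for Toeplitz matrices with piecewise continuous generating functions, *Math. Comp.* 61 (1993).

[16] C. Çelik and M. Duman, Crank–Nicolson method for the fractional diffusion equation with the Riesz fractional derivative, *J. Comput. Phys.* 231 (2012).

[17] W. Magnus, On the spectrum of Hilbert's matrix, *Amer. J. Math.* 72 (1950).
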